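\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}{\begin{trivlist}\item[\hskip\labelsep{\bfseries Proof.}]}{\hfill$\square$\end{trivlist}}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\ee}{\mathrm e}

\begin{document}
\title{Global solution of the noise-aware $\ell_q$ model under mutual coherence and Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter studies the cost of computing a global solution of the noise-aware $\ell_q$ $(0\le q<1)$ model. The dictionary has $n$ atoms and mutual coherence $M\ge n^{-2}$, the ideal signal has at most $N\le c/M$ nonzero entries of arbitrary sizes, and the noise has a white Gaussian component of standard deviation $\nu$. Here $c>0$ depends only on $q$. The cost is governed by $\chi=MN\Lambda/\nu$, where $\Lambda\ge\nu\sqrt{\log n}$ bounds the correlations of the noise with the atoms and $N\Lambda^2$ bounds the overestimate of the noise energy. With high probability, the model is solved in polynomial time if $\chi\le c/\sqrt{\log n}$, and with an extra factor $\exp(O(\chi^2\log^5n))$ otherwise. The solution is exact for $q=0$ and has any prescribed inverse-polynomial accuracy for $q>0$. Under the randomized exponential time hypothesis, the power $\chi^2$ cannot be lowered. In particular, for white Gaussian noise and $N\le c/(M\log n)$, best subset selection is solved exactly in polynomial time with high probability, without a minimum signal condition. For the same noise, if $MN\log n\to0$ and the threshold is a large constant times $\nu\sqrt{\log n}$, then warm-started iterative thresholding converges to the global minimizer of the penalized model with probability tending to one.
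\end{abstract}

\section{Introduction}
Let $A=[A_1,\dots,A_n]\in\R^{m\times n}$ be a dictionary with unit columns. We observe $y=Ax_0+\omega$, where the ideal signal $x_0$ has at most $N$ nonzero entries. Given an estimate $\sigma\ge\|\omega\|_2$ of the noise level, the noise-aware $\ell_q$ model is
\begin{equation}\label{Pq}
(P_{q,\sigma}):\qquad \min_x\ \|x\|_q^q\quad\text{s.t.}\quad\|y-Ax\|_2\le\sigma .
\end{equation}
Here $\|x\|_q^q=\sum_j|x_j|^q$, which for $q=0$ is the number $\|x\|_0$ of nonzero entries. Two close relatives are best subset selection and the penalized model,
\begin{align}
(B_N):&\qquad \min_x\ \|y-Ax\|_2\quad\text{s.t.}\quad\|x\|_0\le N,\label{BN}\\
(R_{q,\lambda}):&\qquad \min_x\ \tfrac12\|y-Ax\|_2^2+\lambda\|x\|_q^q.\label{Rq}
\end{align}
For $q<1$ and general dictionaries, these problems are NP-hard \cite{Nat,GJY,CGWY}.

Their solutions can be analyzed through the easily computed \emph{mutual coherence} $M=\max_{i\ne j}|A_i^TA_j|$. Two results of this kind are our starting point.

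1. Donoho, Elad and Temlyakov \cite{DET} proved that if $N<(1+1/M)/2$, then every global solution $x$ of $(P_{0,\sigma})$ satisfies $\|x-x_0\|_2^2\le(\|\omega\|_2+\sigma)^2/(1-M(2N-1))$. They gave a similar bound for $q=1$.

2. Dong, Yang and Dai \cite{DYD} gave a bound of this form for every global solution of $(P_{q,\sigma})$, $0<q\le1$, in terms of a parameter that depends on the error vector. They argued from it that the non-convex model can be better than the convex one.

Both results concern global solutions, and neither provides a way to find one when $q<1$. Does a coherence condition also make the global solution computable?

When $MN$ is small, greedy methods solve $(B_N)$ up to an approximation factor \cite{GMS,Tropp}, and \c{C}ivril \cite{Civril} asked whether $M=O(1/N)$ suffices to solve it exactly. The convergence theory of iterative thresholding leads to stationary points or local minimizers \cite{BD,HLMQY}. Integer programming often finds the global solution in practice \cite{BKM}, but without a polynomial bound. The exact polynomial-time guarantees that we know for incoherent or random dictionaries are of two kinds. Some require all nonzero entries of $x_0$ to stand well above the noise, so that the global solution has the true support \cite{PWE,ZWZZW,ZZ}. Others require a penalty of bounded concavity \cite{ZZ}, which excludes $\ell_q$. Neither kind covers the situation in which many atoms compete at the selection threshold.

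Our main contribution is to treat this situation. Suppose that
\begin{equation}\label{noise}
\omega=f+\nu g,
\end{equation}
where $g$ is a standard Gaussian vector, $\nu>0$, and $A$, $x_0$, $f$ are fixed. Fix a number $\Lambda\ge\nu\sqrt{\log n}$. We call $\sigma$ \emph{admissible} if
\begin{equation}\label{adm}
\|A^T\omega\|_\infty\le\Lambda,\qquad \|\omega\|_2^2\le\sigma^2\le\|\omega\|_2^2+N\Lambda^2,
\end{equation}
and we put
\begin{equation}\label{chi}
\chi=MN\Lambda/\nu .
\end{equation}
We assume $M\ge n^{-2}$. This is automatic when $n>m$, and otherwise $M$ may be replaced by an upper bound. For each $q\in[0,1)$ there is $c>0$ such that the following hold.

1. Let $MN\le c$. With high probability, $(P_{q,\sigma})$ can be solved globally for every admissible $\sigma$: exactly for $q=0$, and to any inverse-polynomial accuracy for $q>0$. The time is polynomial if $\chi\le c/\sqrt{\log n}$, and has an extra factor $\exp(O(\chi^2\log^5n))$ otherwise (Theorem~\ref{main}). For $f=0$, this solves $(B_N)$ exactly in polynomial time when $N\le c/(M\log n)$.

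2. Let $f=0$ and $MN\log n\to0$, and let the threshold of $(R_{q,\lambda})$ be a large constant times $\nu\sqrt{\log n}$. With probability tending to one, iterative thresholding from a simple warm start converges linearly to the global minimizer (Theorem~\ref{ita}).

3. Under the randomized exponential time hypothesis, $\chi^2$ cannot be replaced by $\chi^{2-\epsilon}$, even when $MN\to0$ (Theorem~\ref{hard}). So small coherence alone does not suffice.

No lower bound on the nonzero entries of $x_0$ is assumed, and the support of $x_0$ need not be identifiable.

The proof rests on one estimate, Lemma~\ref{key}: at a global solution, few atoms have scores close to the selection threshold, at every scale. The difficulty is that the solution depends discontinuously on the noise, and that the $n$ scores have a degenerate joint distribution when $n>m$. The viewpoint is that of smoothed analysis \cite{ST,BV}. That a random field can overcome weak interactions is familiar from the random field Ising model \cite{Sethna} and from decision networks of bounded degree \cite{GGW}. For large $\chi$ we also use Maurey's sampling argument \cite{Pisier}, with an exhaustive search over samples as in \cite{AKK}. A similar quadratic exponent appears in the certification of restricted isometry for random matrices \cite{DKWB}.

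Section II collects the deterministic lemmas. Section III proves the three theorems and discusses the parameter $\chi$. Section IV lists what remains open.

\section{Some preliminary lemmas}
Throughout, $q\in[0,1)$ is fixed, $n\ge3$ and $1\le N\le n$. The constants $C,C_0,C_1,C_2$ and $c$ depend only on $q$. The value of $C$ may change from line to line, and the small constant $c$ is chosen last. Except in Theorem~\ref{hard}, we assume $MN\le c$. We write $\cS$ for the support of $x_0$, and $z_{\cT}$ for the vector that equals $z$ on $\cT$ and vanishes elsewhere. Put
\[
E=A^TA-I,\qquad D=220N\Lambda .
\]
Then $\|Ez\|_\infty\le M\|z\|_1$, and $MD\le\Lambda$. The \emph{score vector} of $x$ is
\begin{equation}\label{score}
u(x)=x+A^T(y-Ax)=A^Ty-Ex=x_0+A^T\omega-E(x-x_0).
\end{equation}
With $u=u(x)$, expanding the squares gives, for every $x'$,
\begin{equation}\label{ident}
\|y-Ax'\|_2^2-\|y-Ax\|_2^2=\|x'-u\|_2^2-\|x-u\|_2^2+(x'-x)^TE(x'-x).
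\end{equation}

We begin with a standard estimate of the type used in \cite{DET,DYD}.
\begin{lemma}\label{cone}
If $\|e\|_q^q\le4N^{1-q/2}\|e\|_2^q$, then $\|e\|_1\le5\sqrt N\|e\|_2$ and $\|Ae\|_2^2\ge\frac12\|e\|_2^2$.
\end{lemma}
\begin{pf}
The $N$ largest entries contribute at most $\sqrt N\|e\|_2$ to $\|e\|_1$. Every other entry is at most $\|e\|_2/\sqrt N$ in magnitude, so together they contribute at most $(\|e\|_2/\sqrt N)^{1-q}\|e\|_q^q\le4\sqrt N\|e\|_2$. Finally, $\|Ae\|_2^2\ge\|e\|_2^2-M\|e\|_1^2$.
\end{pf}

Next we define shrinkage functions. For $q,\lambda>0$ let $\beta_\lambda=(\lambda q(1-q))^{1/(2-q)}$, the inflection point of $t^2/2+\lambda t^q$. Let $\delta=\delta(q)\in(0,1/3)$ satisfy $(1+\delta)^{2-q}(1-q)\le1$; its value is fixed in the next proof. Put
\[
\rho_\lambda(t)=\lambda q\max\{t,(1+\delta)\beta_\lambda\}^{q-1},\qquad t\ge0 .
\]
The map $t\mapsto t+\rho_\lambda(t)$ has slope at least $1/L:=1-(1+\delta)^{q-2}$. Let $\psi_\lambda$ be the odd function that vanishes on $[0,\rho_\lambda(0)]$ and inverts this map on $[\rho_\lambda(0),\infty)$. If $q=0$ or $\lambda=0$, let $\psi_\lambda$ be the identity and $\beta_\lambda=0$; for $q=0$ take $L=1$. In all cases $\psi_\lambda$ is $L$-Lipschitz and $|\psi_\lambda(t)|\le|t|$. We apply it to vectors entrywise.

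We call $x$ a \emph{target} if, for some admissible $\sigma$, one of the following holds:
\begin{itemize}
\item $q>0$ and $x$ is a global solution of $(P_{q,\sigma})$;
\item $q=0$, $\|y-Ax\|_2\le\sigma$, and $x$ solves $(B_k)$ for some $k\le N$.
\end{itemize}
A target need not minimize any Lagrangian. Nevertheless, it is almost a thresholded copy of its score vector.

\begin{lemma}\label{struct}
Let $x$ be a target and $u=u(x)$. Then $\|x-x_0\|_1\le D/2$. There are $\lambda\ge0$, $\tau^*\in[0,D]$ and a set $\cT$ with $|\cT|\le C_0N$, obtained from the support of $x$ by deleting at most three indices (none if $q=0$), such that
\[
x_j=\psi_\lambda(u_j),\ \ |u_j|\ge(1-M)\tau^*\quad(j\in\cT),\qquad |x_j|\le|u_j|\le\tau^*\quad(j\notin\cT).
\]
\end{lemma}
\begin{pf}
Let $e=x-x_0$ and $r=y-Ax=\omega-Ae$. If $q=0$, then $\|e\|_0\le2N$. If $q>0$, then $\|x\|_q\le\|x_0\|_q$, whence $\|e\|_q^q\le2\|e_{\cS}\|_q^q\le2N^{1-q/2}\|e\|_2^q$. So Lemma~\ref{cone} applies, and by \eqref{adm},
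\[
\tfrac12\|e\|_2^2\le\|Ae\|_2^2=\|r\|_2^2-\|\omega\|_2^2+2\omega^TAe\le N\Lambda^2+10\Lambda\sqrt N\|e\|_2 .
\]
Thus $\|e\|_2\le21\sqrt N\Lambda$, $\|e\|_1\le105N\Lambda\le D/2$, and $\|A^Tr\|_\infty\le\Lambda+\|e\|_1\le D/2$. If $x=0$, take $\lambda=0$, $\cT=\emptyset$ and $\tau^*=\|u\|_\infty$. Assume from now on that $x\neq0$.

\emph{First-order conditions.} The vector $x$ minimizes the residual on $\{x':\|x'\|_q^q\le\|x\|_q^q\}$. This is clear for $q=0$. For $q>0$, a point of this set with residual below $\sigma$ could be shrunk to a feasible point better than $x$; this also shows that $\|r\|_2=\sigma$. Hence on the support of $x$ we have $A_j^Tr=0$ if $q=0$, and
\[
A_j^Tr=\lambda q|x_j|^{q-1}\operatorname{sgn}x_j
\]
for some $\lambda\ge0$ if $q>0$. We put $\lambda=0$ when $q=0$. For every $j$, it follows that $x_ju_j\ge0$ and $|u_j|=|x_j|+|A_j^Tr|$.

Suppose $a=|x_i|-|x_j|>0$. Exchange the magnitudes of these two entries, giving them the signs of $u_i$ and $u_j$. By \eqref{ident}, the squared residual changes by at most $2a(|u_i|-|u_j|)+2Ma^2$. The change is nonnegative, so
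\begin{equation}\label{swap}
|x_j|<|x_i|\quad\Longrightarrow\quad|u_j|\le(1+M)|u_i| .
\end{equation}

\emph{Small entries.} Let $\lambda>0$. We claim that at most three indices satisfy $0<|x_j|<(1+\delta)\beta_\lambda$. Rescale so that $\beta_\lambda=1$.

Suppose that three entries have magnitudes $t_1,t_2,t_3\in[1-\delta,1+\delta]$. Their scores have magnitudes $t_i+t_i^{q-1}/(1-q)$. Add $\alpha,\alpha,-2\alpha$ to $t_1^q,t_2^q,t_3^q$, which preserves $\|x\|_q$. In the limiting case $\delta=M=0$, identity \eqref{ident} shows that half the squared residual changes by
\[
2H(\alpha)+H(-2\alpha)-3H(0),\qquad H(\alpha)=\tfrac12\Big((1+\alpha)^{1/q}-\frac{2-q}{1-q}\Big)^2 .
\]
Since $H''(0)=0$ and $H'''(0)=(2-q)/q^3$, this equals $-(2-q)\alpha^3/q^3+O(\alpha^4)$. Fix a small $\alpha>0$ for which it is negative. By continuity the change stays negative when $\delta$ and $M$ are small enough, which is a contradiction. This fixes $\delta$.

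Suppose next that two nonzero entries have magnitude at most $1-\delta$. On these two coordinates, the Hessian of $\frac12\|y-Ax\|_2^2+\lambda\|x\|_q^q$ has diagonal entries $1-|x_j|^{q-2}\le-\delta$. As $M<\delta$, it is negative definite. This plane contains a direction tangent to the level set of $\|\cdot\|_q$, so the second-order necessary condition fails. The claim follows.

\emph{The threshold.} Let $\cT=\{j:x_j\ne0,\ |x_j|\ge(1+\delta)\beta_\lambda\}$ and $\tau^*=\max_{j\notin\cT}|u_j|$, an empty maximum being $0$. On $\cT$ we have $x_j=\psi_\lambda(u_j)$, and \eqref{swap} gives $|u_j|\ge(1-M)\tau^*$. Off $\cT$, the condition $(1+\delta)^{2-q}(1-q)\le1$ gives $|x_j|\le|A_j^Tr|$. Hence $\tau^*\le2\|A^Tr\|_\infty\le D$.

\emph{The size of $\cT$.} We may assume $q>0$ and $\cT\ne\emptyset$. Let $\zeta=|x_i|$ be the smallest magnitude on $\cT$. On $\cT$ we have $|A_j^Tr|\le|A_i^Tr|\le\zeta/(1-q)$. Off $\cT$, \eqref{swap} gives $|A_j^Tr|\le2|u_i|\le4\zeta/(1-q)$. Since $\|r+Ae\|_2=\|\omega\|_2\le\|r\|_2$,
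\[
\tfrac12\|e\|_2^2\le\|Ae\|_2^2\le2\|A^Tr\|_\infty\|e\|_1\le C\zeta\sqrt N\|e\|_2 .
\]
Therefore $|\cT\setminus\cS|\,\zeta^2\le\|e\|_2^2\le C\zeta^2N$.
\end{pf}

The next lemma supplies a warm start and a short list of multipliers. Part (a) is the usual coherence analysis of hard thresholding; compare \cite{Maleki}.
\begin{lemma}\label{start}
(a) Start from $z=0$, and repeatedly replace $z$ by the vector that keeps only the $N$ largest entries of $u(z)$ in magnitude. If $\|A^T\omega\|_\infty\le\Lambda$, then $O(\log(2+\|y\|_2/\Lambda))$ steps give a vector $\bar x$ with $\|\bar x-x_0\|_1\le D/2$.

(b) Given $z\in\R^n$ and $\eta\in(0,1]$, one can list a set $\cL(z,\eta)$ of at most $(n/\eta)^C$ numbers with the following property. For every target $x$ with $\|x-z\|_1\le D$, some $\lambda'\in\cL(z,\eta)$ satisfies $\|(x-\psi_{\lambda'}(u(x)))_{\cT}\|_1\le\eta\Lambda$.
\end{lemma}
\begin{pf}
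(a) By \eqref{score}, $\|u(z)-x_0\|_\infty\le a:=\Lambda+M\|z-x_0\|_1$. A kept entry has error at most $a$. If an index $j\in\cS$ is dropped, then an index outside $\cS$ is kept, so $|(x_0)_j|\le2a$. The new error is thus at most $3Na\le3N\Lambda+\frac12\|z-x_0\|_1$. Also, \eqref{score} at $x=0$ gives $\|x_0\|_1\le2N(\|y\|_2+\Lambda)$.

(b) Put $0$ in the list. It suffices when $|u_j-x_j|\le\eta\Lambda/n$ on $\cT$. Otherwise $q,\lambda>0$. Let $i$ and $\zeta$ be as in the last proof, and let $a=|A_i^Tr|=\max_{\cT}|u_j-x_j|$. Then
\[
\eta\Lambda/n<a\le D,\qquad \zeta\ge(1-q)a,\qquad \zeta\le|z_i|+D\le\zeta+2D .
\]
So $\lambda=a\zeta^{1-q}/q$ is within a factor $(n/\eta)^C$ of $\Lambda(|z_i|+D)^{1-q}$. Cover these $n$ ranges by geometric progressions of ratio $1+\epsilon$, where $\epsilon=\eta\Lambda/(LnD)$. If $1\le\lambda'/\lambda\le1+\epsilon$, then $1\le\rho_{\lambda'}/\rho_\lambda\le1+\epsilon$. Hence $|\psi_{\lambda'}(u_j)-x_j|\le L\epsilon\rho_\lambda(|x_j|)\le\eta\Lambda/n$ on $\cT$.
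\end{pf}

We also need Maurey's covering bound \cite{Pisier}.
\begin{lemma}\label{net}
For $b>0$ there is an explicit set $\cN_b\subset\R^n$ such that, whenever $M\|z\|_1\le b$, the vector $Ez$ is within $\ell_\infty$ distance $1$ of $\cN_b$. One can take $\cN_b=\{0\}$ if $b\le1$, and $\log|\cN_b|\le Cb^2\log^2n$ otherwise.
\end{lemma}
\begin{pf}
The first case is clear. In general, $Ez$ is a convex combination of the $2n$ signed columns of $(b/M)E$, whose entries lie in $[-b,b]$. Draw $p=\lceil2b^2\log(4n)\rceil$ independent samples from this combination. By Hoeffding's inequality and a union bound, their average is within distance $1$ of $Ez$ with probability at least $1/2$. Let $\cN_b$ consist of all such averages; there are at most $(2n)^p$.
\end{pf}

To take a union bound over $\lambda$ and $\tau$, we relax the conclusion of Lemma~\ref{struct}. Fix $\lambda\ge0$ and $\tau\in[0,D]$, and put $h=\max\{\tau,\Lambda\}$. Consider the following relations among two vectors $x,u$ and a set $\cT$:
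\begin{equation}\label{rel}
|u_j|\ge\tau-Mh\ \ (j\in\cT),\qquad|u_j|\le\tau+Mh\ \ (j\notin\cT),\qquad\|x-\psi_\lambda(u)_{\cT}\|_1\le5h .
\end{equation}
We call $x$ a \emph{state} for $(\lambda,\tau)$ if $\|A^T\omega\|_\infty\le\Lambda$, $\|x-x_0\|_1\le D/2$, and \eqref{rel} holds with $u=u(x)$ and some $\cT$ of size at most $C_0N$. The number of its scores near the threshold is
\[
B_x(t)=\#\{j:\ \big||u_j|-\tau\big|\le t\}.
\]

\begin{lemma}\label{comp}
Let $x$ be a state, and let $K=C_1D/h$ with $C_1=\max\{C_0,24\}$.

(a) If $h\le8\Lambda$, then $|\cT|\le K$. If $h>8\Lambda$, then at most $K$ indices $j\notin\cT$ have $|u_j|\ge\tau/2$.

(b) If any triple $(x',u',\cT')$ satisfies \eqref{rel}, and $\|u-u'\|_\infty\le d$ with $Mh\le d\le h$, then
\[
\|x-x'\|_1\le10h+LC_0Nd+3hB_x(2d).
\]
If both triples satisfy \eqref{rel} with $Mh$ and $5h$ replaced by zero, then the term $10h$ and the condition $d\ge Mh$ can be dropped.
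\end{lemma}
\begin{pf}
(a) In the first case $D/h\ge N$. In the second, $h=\tau$ and $\|u-x_0\|_\infty\le2\Lambda<\tau/4$. Each index in question therefore has $|(x_0)_j|\ge\tau/4$, while $\sum_{j\notin\cT}|(x_0)_j|\le D/2+5h\le6D$.

(b) Compare $\psi_\lambda(u)_{\cT}$ with $\psi_\lambda(u')_{\cT'}$. An index in both sets contributes at most $Ld$. An index in exactly one of them is counted by $B_x(2d)$, and contributes at most $\tau+2d\le3h$.
\end{pf}

\section{Main results and their analysis}
We first prove the two algorithmic theorems. We then show that the dependence on $\chi$ is necessary and work out its meaning in three cases.

\subsection{Main results}
Let $C_2=3\ee^{21}(1+C_1)$, and define
\begin{equation}\label{par}
s=\frac{\nu}{3\sqrt{\log n}},\quad R=\max\Big\{\frac1{300},\frac{\ee C_2MD}{s}\Big\},\quad \bar t=\frac{MD}R,\quad \cN=\cN_{300R},\quad Q=|\cN|^{1+\lceil\log_2(220n)\rceil}.
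\end{equation}
Then $C_2\bar t/s\le1/\ee$ and $s\le\Lambda/3$. If $\chi\sqrt{\log n}\le c$, then $R=1/300$, $\cN=\{0\}$ and $Q=1$. Otherwise $R=O(\chi\sqrt{\log n})$ and $\log Q=O(\chi^2\log^4n)$.

For an integer $k\ge0$, we call a state \emph{$k$-regular} if
\begin{equation}\label{reg}
B_x(t)\le\max\Big\{k,\frac{Rt}{Mh}\Big\}\qquad\text{for all }0\le t\le\bar t .
\end{equation}
Since $LC_0MN\le1/300\le R$, Lemma~\ref{comp}(b) has the following consequence. If $x$ is $k$-regular with $k\ge R$, and $(x',u',\cT')$ satisfies \eqref{rel}, then
\begin{equation}\label{contr}
\|u-u'\|_\infty\le d,\quad \frac{Mhk}R\le d\le\frac{\bar t}2\qquad\Longrightarrow\qquad M\|x-x'\|_1\le17Rd .
\end{equation}

Let $\Omega$ be the event $\|A^Tg\|_\infty\le3\sqrt{\log n}$. It fails with probability at most $2n^{-7/2}$. The following lemma is the central step.

\begin{lemma}\label{key}
Fix $(\lambda,\tau)$ and an integer $k_0\ge R$ such that
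\begin{equation}\label{hyp}
Mh\le\bar t/2,\qquad Mk_0\le1/20 .
\end{equation}
The probability that $\Omega$ holds and some state is not $(k_0-1)$-regular is at most $2Q(C_2\bar t/s)^{k_0}$.
\end{lemma}
\begin{pf}
\emph{Step 1: the largest scale at which regularity fails.} Put $t_k=\min\{Mhk/R,\bar t\}$ and $k_1=\max\{k_0,\lceil D/h\rceil\}$. Call a state \emph{$k$-critical} if $B_x(t_k)\ge k$ and, in addition, $x$ is $k$-regular or $t_k=\bar t$.

A state that is not $(k_0-1)$-regular is $k$-critical for some $k\in[k_0,k_1]$. Indeed, let $k\ge k_0$ be the least integer for which it is $k$-regular. Then for some $t\le\bar t$,
\[
\max\{k-1,Rt/(Mh)\}<B_x(t)\le\max\{k,Rt/(Mh)\}.
\]
This forces $B_x(t)=k$ and $t\le t_k$. If $k>k_1$, the state is also $k_1$-critical, because $t_{k_1}=\bar t$. It therefore suffices to show, for each $k\in[k_0,k_1]$, that
\begin{equation}\label{goal}
\mathbb P(\Omega\text{ holds and a $k$-critical state exists})\le Q(C_2\bar t/s)^k .
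\end{equation}
Note that $Mk\le1/20$, since $D/h\le220N$.

Write $u=\xi-\phi$, where $\xi=x_0+A^T\omega$ and $\phi=E(x-x_0)$. By Lemma~\ref{net}, for each $k$-critical state there are $\phi_0\in(\bar t/16)\cN$, a set $J$ of $k$ indices and signs $(\varepsilon_j)_{j\in J}$ with
\begin{equation}\label{label}
\|\phi-\phi_0\|_\infty\le\bar t/16,\qquad|u_j-\varepsilon_j\tau|\le t_k\quad(j\in J).
\end{equation}
Fix $\phi_0$, $J$ and the signs. Let $\mathcal E$ be the event that $\Omega$ holds and some $k$-critical state satisfies \eqref{label}.

Condition on the component $g^\perp$ of $g$ orthogonal to the atoms in $J$. Then $\xi_J$, viewed in $\R^k$, is Gaussian with covariance $\nu^2A_J^TA_J$, and it determines $g$. Two values of $\xi$ differ by $A^TA_J\alpha$ for some $\alpha\in\R^k$, and diagonal dominance gives $\|\alpha\|_\infty\le2\|\xi_J-\xi'_J\|_\infty$. Hence
\begin{equation}\label{off}
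|\xi_j-\xi'_j|\le2Mk\|\xi_J-\xi_J'\|_\infty\le\tfrac1{10}\|\xi_J-\xi_J'\|_\infty\qquad(j\notin J).
\end{equation}

\emph{Step 2: the section of $\mathcal E$ has small volume.} Consider all pairs $(g,x)$ with the given $g^\perp$ such that $x$ is a $k$-critical state for the data $g$ and satisfies \eqref{label}. For two such pairs, \eqref{label} and \eqref{off} give
\begin{equation}\label{two}
\|\xi-\xi'\|_\infty\le2t_k+\|\phi-\phi'\|_\infty,\qquad\|u-u'\|_\infty\le2t_k+2\|\phi-\phi'\|_\infty .
\end{equation}
The vectors $\phi$ of all these pairs form a set of $\ell_\infty$ diameter at most $\bar t/8$.

Take a class of pairs whose vectors $\phi$ have diameter at most $a$, where $t_k<a\le\bar t/8$. Its states are $k$-regular, and \eqref{two} gives $\|u-u'\|_\infty\le4a$. By \eqref{contr}, $M\|x-x'\|_1\le68Ra$. Now fix one member $x$ of the class. Since $\phi'-\phi=E(x'-x)$, every $\phi'$ in the class is within $a/4$ of $\phi+(a/4)\cN$. So the class splits into at most $|\cN|$ classes of diameter at most $a/2$.

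We have $\bar t/t_k\le D/h\le220n$. Repeating the splitting therefore gives at most $Q/|\cN|$ classes of diameter at most $t_k$. By \eqref{two}, the values of $\xi_J$ for which $\mathcal E$ occurs lie in at most $Q/|\cN|$ cubes of side $3t_k$.

\emph{Step 3: moving $J$ into a sparsely occupied band.} A direct sum over the $\binom nk$ sets $J$ would be too costly, so we compare $\mathcal E$ with another event. Let $\tau'=\tau+5s$ if $h\le8\Lambda$, and $\tau'=\tau-5s$ otherwise. Put $w=\xi-\phi_0$, which is a function of $g$ alone, and
\[
Z(w,b)=\{j:\ \big||w_j|-\tau'\big|\le b\}.
\]
On $\mathcal E$ we have $\|w-u\|_\infty\le s/2$, and also $Mh\le s$. Let $j\in Z(w,3s)$. If $h\le8\Lambda$, then $|u_j|>\tau+Mh$, so $j\in\cT$. Otherwise $\tau/2\le|u_j|<\tau-Mh$, so $j\notin\cT$. In both cases Lemma~\ref{comp}(a) gives $|Z(w,3s)|\le K$.

Let $w$ belong to the section of $\mathcal E$. Let $w'$ have the same $g^\perp$ and lie in the cube
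\[
|w_j'-\varepsilon_j\tau'|\le s\qquad(j\in J).
\]
Then $|w_j-w_j'|\le7s$ on $J$, and $|w_j-w'_j|\le s$ off $J$ by \eqref{off}. Thus $J\subseteq Z(w',s)\subseteq J\cup Z(w,3s)$. So, if the section of $\mathcal E$ is nonempty, the whole cube belongs to the event
\[
\mathcal F_J=\{J\subseteq Z(w,s),\ |Z(w,s)|\le K+k\}.
\]

On $\Omega$, every entry of $w_J$ is within $3\nu\sqrt{\log n}$ of its mean. Also $\|(A_J^TA_J)^{-1}\|\le2$. Hence the logarithms of the Gaussian density at $w_J$ and at $w'_J$ differ by at most
\[
k\cdot7s\,(6\nu\sqrt{\log n}+7s)/\nu^2\le20k .
\]
Comparing the volume from Step 2 with the volume $(2s)^k$ of the cube, and integrating over $g^\perp$, we obtain
\[
\mathbb P(\mathcal E)\le\frac Q{|\cN|}\Big(\frac{3\ee^{20}t_k}{2s}\Big)^k\,\mathbb P(\mathcal F_J).
\]

\emph{Step 4: summation.} For fixed $\phi_0$, at most $\binom{\lfloor K\rfloor+k}k\le(\ee(1+K/k))^k$ of the events $\mathcal F_J$ can occur together. This number therefore bounds $\sum_J\mathbb P(\mathcal F_J)$. Moreover,
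\[
t_k(1+K/k)\le\bar t+MhK/R=(1+C_1)\bar t .
\]
Summing over $J$, the $2^k$ sign patterns and the $|\cN|$ choices of $\phi_0$ gives \eqref{goal}.
\end{pf}

We can now state the main theorem. An arithmetic operation, a comparison, or an evaluation of a scalar function (a power, a logarithm or $\psi_\lambda$) counts as one step.

\begin{theorem}\label{main}
Let $0\le q<1$, $MN\le c$ and $\eta\in(0,1]$, and let the noise have the form \eqref{noise}. There is a deterministic algorithm with input $(A,y,N,\Lambda,\nu,\sigma,\eta)$ for which, with probability at least $1-1/n$, the following holds simultaneously for all admissible $\sigma$.
\begin{enumerate}
\item[(i)] If $q=0$, it returns an exact solution of $(P_{0,\sigma})$ and an exact solution of $(B_N)$. The latter is computed without using $\sigma$.
\item[(ii)] If $q>0$, it returns $\hat x$ such that, for a global solution $x^*$ of $(P_{q,\sigma})$,
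\begin{equation}\label{guar}
\|\hat x\|_q^q\le\|x^*\|_q^q,\qquad\|y-A\hat x\|_2\le\sigma+\eta\Lambda .
\end{equation}
It also returns a list that contains a point within $\ell_1$ distance $\eta\Lambda$ of every global solution.
\end{enumerate}
If $\chi\sqrt{\log n}\le c$, the number of steps is at most $m(n/\eta)^C\log(2+\|y\|_2/\Lambda)$. Otherwise it is at most this quantity times $\exp(O(\chi^2\log^5n))$.
\end{theorem}
\begin{pf}
\emph{Step 1: targets are regular.} Let $\mathcal G$ be the set of multiples of $M\Lambda$ in $[0,D]$, so that $|\mathcal G|\le221n^3$. Given a target $x$, round its threshold $\tau^*$ down to $\tau\in\mathcal G$. By Lemmas~\ref{struct} and~\ref{start}(b), $x$ is a state for $(\lambda',\tau)$ with some $\lambda'\in\cL(x_0,1)$. In particular, the last quantity in \eqref{rel} is at most $\Lambda+3\tau^*\le5h$.

Put $k_0=\lceil R+\log Q+C\log n\rceil$ with $C$ large. Apply Lemma~\ref{key} to all pairs in the deterministic set $\cL(x_0,1)\times\mathcal G$ that satisfy \eqref{hyp}. With probability at least $1-1/n$, every target whose $\tau$ satisfies \eqref{hyp} is then $k_0$-regular. We work on this event. Note that \eqref{reg} does not involve $\lambda'$.

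If $\chi\sqrt{\log n}\le c$, then $k_0=O(\log n)$, $M\log n\le c$ and $Mh\le MD=\bar t/300$. So \eqref{hyp} holds for every $\tau$. Otherwise $k_0=O(\chi^2\log^4n)$, and \eqref{hyp} holds whenever $D/h>220k_0$, because then $k_0<N$ and $Mh<\bar t/220$.

\emph{Step 2: listing the set $\cT$.} The algorithm computes $\bar x$ by Lemma~\ref{start}(a), so that $\|x-\bar x\|_1\le D$ for every target $x$. It sets $\eta'=\eta/(18n)$ and runs through all $(\lambda',\tau)\in\cL(\bar x,\eta')\times\mathcal G$. Fix a target $x$ with $u=u(x)$. Consider the pair in which $\tau$ is its rounded threshold and $\lambda'$ is given by Lemma~\ref{start}(b). Then $x$ is a state for this pair.

Suppose first that \eqref{hyp} holds. Start with $d=\bar t/4$ and the list $u(\bar x)+d\cN$. By Lemma~\ref{net}, this list contains a vector within $\ell_\infty$ distance $d$ of $u$. While $d\ge Mhk_0/R$, do the following. For each $u'$ in the list, form
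\[
\cT'=\{j:|u_j'|>\tau\},\qquad x'=\psi_{\lambda'}(u')_{\cT'},
\]
and replace $u'$ by the vectors of $u(x')+(d/2)\cN$. Then halve $d$.

Since $u-u(x')=E(x'-x)$, inequality \eqref{contr} and Lemma~\ref{net} show that the list always contains a vector within $d$ of $u$. The final list has at most $Q$ members. When $\cN=\{0\}$, this procedure is simply iterative thresholding.

For a final $u'$ within $d$ of $u$, relations \eqref{rel} show that $\cT$ agrees with $\{j:|u'_j|>\tau\}$ outside
\[
Y=\{j:\ \big||u_j'|-\tau\big|\le d+Mh\}.
\]
We have $2d+Mh\le\bar t$ and $d<Mhk_0/R$. So \eqref{reg} gives $|Y|\le B_x(2d+Mh)\le2k_0+R\le3k_0$. The algorithm discards every $u'$ with $|Y|>3k_0$, and tries all subsets of $Y$ for the others. This gives at most $8^{k_0}Q$ candidates, one of which is $\cT$.

Suppose now that \eqref{hyp} fails. Then $\chi\sqrt{\log n}>c$ and $K\le220C_1k_0$, and we use Lemma~\ref{comp}(a). If $h\le8\Lambda$, then $|\cT|\le K$. If $h>8\Lambda$, then $\|u-u(\bar x)\|_\infty\le MD<\tau/8$, so $\cT$ arises from $\{j:|u(\bar x)_j|\ge3\tau/4\}$ by deleting at most $K$ indices. In both cases exhaustive search gives $n^{O(k_0)}$ candidates, one of which is $\cT$.

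\emph{Step 3: the coefficients.} If $q=0$, a target is the unique least squares fit on its support $\cT$. The algorithm computes this fit for every candidate of size at most $N$. A solution of $(B_N)$ is a target, since its residual is at most $\|\omega\|_2$. So is a solution of $(B_k)$ when $k$ is the optimal value of $(P_{0,\sigma})$. Choosing the best fit, and the sparsest fit with residual at most $\sigma$, proves (i).

Let $q>0$. For each candidate $\cT$ of size at most $C_0N$, try all choices of at most three further indices, with values in $[-D,D]$ on a grid of step $\eta'\Lambda$. Set the remaining entries outside $\cT$ to zero, start from $z_{\cT}=\bar x_{\cT}$, and iterate
\[
z_{\cT}\leftarrow\psi_{\lambda'}(u(z))_{\cT}.
\]
For the correct choices, the error outside $\cT$ is at most $3\eta'\Lambda$. Since $LM|\cT|\le1/2$, one step takes the error $a=\|(z-x)_{\cT}\|_1$ to at most $\eta'\Lambda+\frac12(a+3\eta'\Lambda)$. After $O(\log(n/\eta))$ steps, $\|z-x\|_1\le9\eta'\Lambda$.

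Soft-threshold $z$ at level $9\eta'\Lambda$, and put the result $\hat z$ in the output list. Then $|\hat z_j|\le|x_j|$ for all $j$, and $\|\hat z-x\|_1\le\eta\Lambda$. In particular, if $x$ solves $(P_{q,\sigma})$, then $\|y-A\hat z\|_2\le\sigma+\eta\Lambda$. Among the listed vectors with this residual bound, let $\hat x$ have the smallest $\ell_q$ quasi-norm. This proves (ii).

The step count follows from the bounds on $k_0$ and $Q$.
\end{pf}

For the penalized model, the exhaustive search is usually unnecessary. Recall from \cite{MS} the minimizers of the scalar function $t\mapsto\frac12(t-a)^2+\lambda|t|^q$. Put
\begin{equation}\label{prox}
b_\lambda=(2\lambda(1-q))^{1/(2-q)},\qquad\tau_\lambda=\frac{2-q}{2-2q}\,b_\lambda=\min_{t>0}\Big(\frac t2+\lambda t^{q-1}\Big)\ge\lambda^{1/(2-q)} .
\end{equation}
The minimizer is $0$ for $|a|<\tau_\lambda$. For $|a|>\tau_\lambda$ it is the stationary point of magnitude at least $b_\lambda$, and at $|a|=\tau_\lambda$ both are minimizers. For $q=0$ this is hard thresholding. Since $b_\lambda\ge\sqrt2\beta_\lambda$, the nonzero minimizer is $\psi_\lambda(a)$. Let $\Theta_\lambda(a)$ equal $\psi_\lambda(a)$ for $|a|>\tau_\lambda$, and $0$ otherwise.

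\begin{theorem}\label{ita}
Let $0\le q<1$, $f=0$, and $\Lambda=\tau_\lambda\ge C\nu\sqrt{\log n}$ with $C$ large enough. With probability at least $1-1/n-O(\chi\sqrt{\log n})$, problem $(R_{q,\lambda})$ has a unique global minimizer $x$, and the iteration
\[
z^0=\bar x,\qquad z^{i+1}=\Theta_\lambda\big(z^i+A^T(y-Az^i)\big)
\]
satisfies $\|z^i-x\|_1\le40^{-i}D$ for all $i\ge0$.
\end{theorem}
\begin{pf}
We may assume $\chi\sqrt{\log n}\le c$, so that $R=1/300$ and $Q=1$. We first show that global minimizers are states, following the null consistency argument of \cite{ZZ}.

Put $b=4\nu\sqrt{\log n}$. By Gaussian concentration and a union bound, with probability at least $1-2n^{-3}$ the projection of $\omega$ onto the span of any $k$ atoms has norm at most $b\sqrt k$, for all $k$. Then $\|A^T\omega\|_\infty\le\Lambda$, and
\[
\omega^TAe\le\tfrac14\|Ae\|_2^2+b^2\|e\|_0\qquad\text{for all }e .
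\]
Round each entry of $e$ of magnitude below $b$ to $0$ or $b\operatorname{sgn}e_j$, independently and without bias. Apply the last inequality to the rounded vector and take expectations. This gives
\[
\omega^TAe\le\tfrac14\|Ae\|_2^2+2b^2\sum_j\min\{1,|e_j|/b\}\le\tfrac14\|Ae\|_2^2+\tfrac\lambda2\|e\|_q^q,
\]
because $2b^{2-q}\le\lambda/2$.

Let $x$ be a global minimizer and $e=x-x_0$. Comparing the objective at $x$ and at $x_0$, we get
\[
\tfrac14\|Ae\|_2^2+\tfrac\lambda2\|e\|_q^q\le2\lambda\|e_{\cS}\|_q^q\le2\lambda N^{1-q/2}\|e\|_2^q .
\]
Lemma~\ref{cone} and \eqref{prox} now give $\|e\|_2\le16\sqrt N\Lambda$ and $\|e\|_1\le D/2$. By \eqref{ident}, each $x_j$ minimizes the scalar function with $a=u_j$. So \eqref{rel} holds with zero tolerances, with $\tau=\tau_\lambda$ and $\cT$ the support of $x$. Also $|\cT|\le N+\|e\|_2^2/b_\lambda^2\le C_0N$, if $C_0$ was chosen large enough. Thus $x$ is a state.

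Apply Lemma~\ref{key} with $k_0=1$. With the stated probability, every state is $0$-regular. Suppose $\|z^i-x\|_1\le D$, which holds for $i=0$, and put $d=M\|z^i-x\|_1$. The last sentence of Lemma~\ref{comp}, with $u'=u(z^i)$, gives
\[
M\|z^{i+1}-x\|_1\le Rd+6Rd\le d/40 .
\]
So the iterates converge to every global minimizer, which is therefore unique.
\end{pf}

\subsection{On the parameter $\chi$ in the running time}
The randomized exponential time hypothesis (ETH) states that, for some $a>0$, no randomized algorithm decides 3SAT with $k$ variables in time $O(2^{ak})$. We use the following known fact. There are constants $\Delta$ and $\epsilon_1>0$ for which the following problem is NP-hard:
\begin{quote}
Given an integer $\kappa$ and a graph on $v$ vertices with degrees between $1$ and $\Delta$, distinguish a maximum cut of size at least $\kappa$ (the \emph{yes} case) from one of size at most $(1-\epsilon_1)\kappa$ (the \emph{no} case).
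\end{quote}
Under the randomized ETH, this problem cannot be solved in time $\exp(v^{1-\epsilon})$ for any $\epsilon>0$. The fact follows from the sparsification lemma \cite{IPZ}, Dinur's PCP of quasi-linear size \cite{Dinur}, and the linear-size reductions of \cite{PY}. We may assume $v/4\le\kappa\le\Delta v$.

In the next theorem, an algorithm is a randomized Turing machine that may read as many digits of the data as its running time allows.

\begin{theorem}\label{hard}
Fix $q\in[0,1)$ and $\epsilon\in(0,1)$. Consider algorithms that achieve \eqref{guar} with probability at least $2/3$ when $f=0$, $\sigma$ is admissible and $\eta=n^{-2}$.
\begin{enumerate}
\item[(i)] Under the randomized ETH, none runs in time $n^{O(1)}\exp(\chi^{2-\epsilon}(\log n)^{O(1)})$.
\item[(ii)] Under the randomized ETH, none runs in polynomial time on the instances with $\chi\le(\log n)^{1/2+\epsilon}$.
\item[(iii)] Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, none runs in polynomial time on the instances with $\chi\le n^\epsilon$.
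\end{enumerate}
These statements hold already for square dictionaries with $\|A^TA-I\|=o(1)$, under either one of the further restrictions
\[
\text{(a)}\ \ MN=O(n^{-1/2}),\qquad\qquad\text{(b)}\ \ \Lambda=O(\nu\sqrt{\log n}).
\]
\end{theorem}
\begin{pf}
\emph{Step 1: a dense bilinear problem.} We use a random embedding of $\ell_2$ into $\ell_1$, a device used for matrix norms in \cite{BGGLT}. Take a graph as above with $v$ large, and let $F$ be its signed edge--vertex incidence matrix. Let $B$ be an integer larger than a suitable constant, and put $p=vB$. Let $\Xi$ have $p$ rows, one column for each edge, and independent random signs as entries. Form the $p\times p$ matrix $W$ by repeating each column of $\Xi F$ exactly $B$ times. Then $|W_{ij}|\le\Delta$, and
\[
V:=\max_{a,a'\in[-1,1]^p}a^TWa'=B\max_{z\in\{\pm1\}^v}\|\Xi Fz\|_1 .
\]

If $z$ cuts $k$ edges, then $\|\Xi Fz\|_1$ is a sum of $p$ independent variables with mean $\sqrt{8k/\pi}+O(1)$ and sub-Gaussian norm $O(\sqrt v)$. It deviates from its mean by more than $tp\sqrt v$ with probability at most $2\exp(-t^2p/C)$. For a small constant $t$ and large $B$, this allows a union bound over the $2^v$ vectors $z$. Also $\|\Xi\|\le C\sqrt p$ with high probability; see \cite{Ver} for both estimates. So there are a constant $\epsilon_2>0$ and a number $\alpha\in(0,C]$, computable from $\kappa/v$, such that with high probability $\|W\|\le Cp/\sqrt v$ and
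\[
V\ge\alpha p^2/\sqrt v\ \ \text{(yes case)},\qquad V\le(\alpha-\epsilon_2)p^2/\sqrt v\ \ \text{(no case)}.
\]

\emph{Step 2: the dictionary.} Let $m=n=N=4p$ and $1/n\le\theta\le1/\sqrt{\log n}$. Split $x$ into four blocks $x^1,\dots,x^4$ of length $p$, and define the symmetric matrix $E$ by
\[
\tfrac12x^TEx=-\frac{\theta\sqrt v}p\,(x^1-x^2)^TW(x^3-x^4).
\]
It has zero diagonal, $E\mathbf 1=0$ and $\|E\|\le C\theta$. Let $A$ be the Cholesky factor with $A^TA=I+E$. Take $x_0=\mathbf 1$, $\Lambda=2$ and $\nu=c_1\theta$, where $c_1$ is a small constant. Then
\begin{equation}\label{size}
MN\le4\Delta\theta\sqrt v,\qquad\chi=O(\sqrt v).
\end{equation}

Choose $\lambda$ with $\tau_\lambda=1$, and write $b=b_\lambda$. The function $\varphi(t)=\frac12(1-t)^2+\lambda|t|^q-\frac12$ is nonnegative and vanishes only at $0$ and $b$. It has positive second derivative at $b$, a cusp or a jump at $0$, and quadratic growth. Hence $\varphi(t)\ge c_2\operatorname{dist}(t,\{0,b\})^2$ for some $c_2=c_2(q)>0$. Put
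\[
\Phi(x)=\tfrac12\|A(x_0-x)\|_2^2+\lambda\|x\|_q^q-\frac n2=\sum_j\varphi(x_j)+\tfrac12x^TEx,\qquad\Phi_1=-\theta b^2\alpha p .
\]
Define $\sigma_1>0$ by $\frac12\sigma_1^2+\lambda b^qn/2-n/2=\Phi_1$. Then $n/4\le\sigma_1^2\le n$. Set $\sigma=\sigma_1+2\nu\sqrt n$. With high probability $\|\omega\|_2\le2\nu\sqrt n$ and $\Omega$ holds, and then $\sigma$ is admissible.

\emph{Step 3: the gap.} In the yes case, take sign vectors $a,a'$ that attain $V$. There is $x\in\{0,b\}^n$ with $n/2$ nonzero entries such that $x^1-x^2=ba$ and $x^3-x^4=ba'$. It has $\Phi(x)\le\Phi_1$, so $\|A(x_0-x)\|_2\le\sigma_1$ and $x$ is feasible. By \eqref{guar}, the output satisfies $\|\hat x\|_q^q\le b^qn/2$ and $\|A(x_0-\hat x)\|_2\le\sigma_1+5\nu\sqrt n$. Therefore
\[
\Phi(\hat x)\le\Phi_1+Cc_1\theta n .
\]

In the no case, let $x$ be arbitrary. Let $\tilde x$ be a nearest point of $\{0,b\}^n$, and let $d=\|x-\tilde x\|_2$. Then
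\[
\Phi(x)\ge c_2d^2+\tfrac12\tilde x^TE\tilde x-C\theta(\sqrt n\,d+d^2)\ge\Phi_1+\epsilon_2b^2\theta p-C\theta^2n .
\]
For small $c_1$ and large $v$, the two bounds differ by a constant times $\theta n$. So an approximate evaluation of $\Phi(\hat x)$ decides the cut problem. The reduction draws the noise itself and can supply any requested digits of the data.

It remains to choose $B$ and use \eqref{size}. A constant $B$ gives (i), $B=\lceil\exp(v^{1/(1+\epsilon)})\rceil$ gives (ii), and $B=v^{\lceil1/\epsilon\rceil}$ gives (iii). Restriction (a) holds for $\theta=1/n$, and restriction (b) holds for $\theta=1/\sqrt{\log n}$.
\end{pf}

We now read Theorems~\ref{main} and~\ref{hard} together.

\textbf{Case 1: white noise and an accurate estimate.} Let $f=0$ and $0\le\sigma^2-\|\omega\|_2^2=O(N\nu^2\log n)$. We may take $\Lambda=O(\nu\sqrt{\log n})$, so that $\chi$ is of order $MN\sqrt{\log n}$. This case includes $(B_N)$, for which we take $\Lambda=3\nu\sqrt{\log n}$ and $\sigma=\|\omega\|_2$. With probability at least $1-2/n$, the problem is solved in polynomial time when $MN\log n$ is below a small constant, and in quasi-polynomial time for all $N\le c/M$.

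By Theorem~\ref{hard}(ii) with restriction (b), polynomial time does not extend to $N\le(\log n)^\epsilon/M$ for $(P_{q,\sigma})$, under the randomized ETH. In those instances the restricted isometry constants of all orders tend to zero. So the coherence condition cannot be replaced by a constant bound on restricted isometry.

\textbf{Case 2: white noise and a chi-square estimate.} Let $f=0$ and $\sigma^2=\nu^2(m+2\sqrt{m\log n}+2\log n)$. By the tail bounds of \cite{LM}, this $\sigma$ is admissible with probability at least $1-3/n$ for
\[
\Lambda^2=\nu^2\big(9\log n+4\sqrt{m\log n}/N\big).
\]
If $M=O(m^{-1/2})$, the time is polynomial for $N$ up to a small constant times $\sqrt m/\log^{3/2}n$, and quasi-polynomial for all $N\le c/M$.

\textbf{Case 3: a Gaussian component much smaller than $\Lambda$.} By Theorem~\ref{hard}(iii) with restriction (a), the problem can be intractable although $MN\to0$, far inside the range of the recovery bound of \cite{DET}. An exact solver for $(B_k)$, $k\le N$, would solve $(P_{0,\sigma})$. So the question of \cite{Civril} has a negative answer in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Case 1 gives a positive answer for sparse signals in white noise, at the price of a factor $\log n$ in the coherence condition.

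\section{Conclusion}
Coherence bounds for the non-convex noise-aware model describe its global solutions. We have shown that, for $MN\le c$ and an admissible noise estimate, the cost of finding these solutions is governed by $\chi=MN\Lambda/\nu$. The cost is polynomial when $\chi\le c/\sqrt{\log n}$. Beyond that it grows like $\exp(\chi^2)$, up to logarithmic factors in the exponent, and under the randomized ETH the power $2$ is optimal.

Several points remain open. The constant $c$ is small, and we do not reach the uniqueness range $N<(1+1/M)/2$. Polynomial solvability is undecided for $\chi$ between $c/\sqrt{\log n}$ and $(\log n)^{1/2+\epsilon}$. For the constrained model with $q>0$, our running time is polynomial in $1/\eta$ rather than in $\log(1/\eta)$. Finally, Lemma~\ref{key} uses the Gaussian law, and we have not treated other noise distributions or group sparse models.

\begin{thebibliography}{99}
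\bibitem{Nat} B.~K. Natarajan, ``Sparse approximate solutions to linear systems,'' \emph{SIAM J. Comput.}, vol.~24, 1995.
\bibitem{GJY} D.~Ge, X.~Jiang and Y.~Ye, ``A note on the complexity of $L_p$ minimization,'' \emph{Math. Program.}, vol.~129, 2011.
\bibitem{CGWY} X.~Chen, D.~Ge, Z.~Wang and Y.~Ye, ``Complexity of unconstrained $L_2$-$L_p$ minimization,'' \emph{Math. Program.}, vol.~143, 2014.
\bibitem{DET} D.~L. Donoho, M.~Elad and V.~N. Temlyakov, ``Stable recovery of sparse overcomplete representations in the presence of noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{DYD} Z.-L. Dong, X.-Q. Yang and Y.-H. Dai, ``A unified recovery bound estimation for noise-aware $\ell_q$ optimization model in compressed sensing,'' arXiv preprint, September 2016.
\bibitem{GMS} A.~C. Gilbert, S.~Muthukrishnan and M.~J. Strauss, ``Approximation of functions over redundant dictionaries using coherence,'' in \emph{Proc. SODA}, 2003.
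\bibitem{Tropp} J.~A. Tropp, ``Greed is good: algorithmic results for sparse approximation,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
\bibitem{Civril} A.~\c{C}ivril, ``Sparse approximation is provably hard under coherent dictionaries,'' arXiv:1702.02885, 2017.
\bibitem{BD} T.~Blumensath and M.~E. Davies, ``Iterative thresholding for sparse approximations,'' \emph{J. Fourier Anal. Appl.}, vol.~14, 2008.
\bibitem{HLMQY} Y.~Hu, C.~Li, K.~Meng, J.~Qin and X.~Yang, ``Group sparse optimization via $\ell_{p,q}$ regularization,'' \emph{J. Mach. Learn. Res.}, vol.~18, 2017.
\bibitem{BKM} D.~Bertsimas, A.~King and R.~Mazumder, ``Best subset selection via a modern optimization lens,'' \emph{Ann. Statist.}, vol.~44, 2016.
\bibitem{PWE} M.~Pilanci, M.~J. Wainwright and L.~El~Ghaoui, ``Sparse learning via Boolean relaxations,'' \emph{Math. Program.}, vol.~151, 2015.
\bibitem{ZWZZW} J.~Zhu, C.~Wen, J.~Zhu, H.~Zhang and X.~Wang, ``A polynomial algorithm for best-subset selection problem,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~117, 2020.
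\bibitem{ZZ} C.-H. Zhang and T.~Zhang, ``A general theory of concave regularization for high-dimensional sparse estimation problems,'' \emph{Statist. Sci.}, vol.~27, 2012.
\bibitem{ST} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, 2004.
\bibitem{BV} R.~Beier and B.~V\"ocking, ``Typical properties of winners and losers in discrete optimization,'' \emph{SIAM J. Comput.}, vol.~35, 2006.
\bibitem{Sethna} J.~P. Sethna, K.~Dahmen, S.~Kartha, J.~A. Krumhansl, B.~W. Roberts and J.~D. Shore, ``Hysteresis and hierarchies: dynamics of disorder-driven first-order phase transformations,'' \emph{Phys. Rev. Lett.}, vol.~70, 1993.
\bibitem{GGW} D.~Gamarnik, D.~A. Goldberg and T.~Weber, ``Correlation decay in random decision networks,'' \emph{Math. Oper. Res.}, vol.~39, 2014.
\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
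\bibitem{AKK} S.~Arora, D.~Karger and M.~Karpinski, ``Polynomial time approximation schemes for dense instances of NP-hard problems,'' \emph{J. Comput. System Sci.}, vol.~58, 1999.
\bibitem{DKWB} Y.~Ding, D.~Kunisky, A.~S. Wein and A.~S. Bandeira, ``The average-case time complexity of certifying the restricted isometry property,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.
\bibitem{Maleki} A.~Maleki, ``Coherence analysis of iterative thresholding algorithms,'' in \emph{Proc. Allerton Conf.}, 2009.
\bibitem{MS} G.~Marjanovic and V.~Solo, ``On $\ell_q$ optimization and matrix completion,'' \emph{IEEE Trans. Signal Process.}, vol.~60, 2012.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. System Sci.}, vol.~63, 2001.
\bibitem{Dinur} I.~Dinur, ``The PCP theorem by gap amplification,'' \emph{J. ACM}, vol.~54, 2007.
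\bibitem{PY} C.~H. Papadimitriou and M.~Yannakakis, ``Optimization, approximation, and complexity classes,'' \emph{J. Comput. System Sci.}, vol.~43, 1991.
\bibitem{BGGLT} V.~Bhattiprolu, M.~Ghosh, V.~Guruswami, E.~Lee and M.~Tulsiani, ``Approximability of $p\to q$ matrix norms: generalized Krivine rounding and hypercontractive hardness,'' in \emph{Proc. SODA}, 2019.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{LM} B.~Laurent and P.~Massart, ``Adaptive estimation of a quadratic functional by model selection,'' \emph{Ann. Statist.}, vol.~28, 2000.
\end{thebibliography}
\end{document}
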